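# The Redundancy of Optimal Finite State Universal Predictors to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic, time-invariant machines that assign probabilities to the bits of an individual binary sequence. Redundancy is the worst-case excess codelength per bit, on long sequences, over the best constant predictor. We give an explicit integral which, for every $0<R\le 1$, equals the least number of states needed for redundancy $R$ nats, up to an additive $O(1/R)$. Evaluating it shows that the optimal redundancy with $K$ states is
$$(A/K)^{4/5}+\Big(\frac{16}{75}+o(1)\Big)\frac{\ln K}{K}\qquad(K\to\infty),$$
where $A$ is an explicit average over planar lattices.

## I. Introduction

Ingber and Feder [1] found the best probabilities for the machines they called semi-counters. They also showed that these machines cannot go below about $0.0207$ bit, because their circles realize too few frequencies. They proposed to add more fractions and "sew" the corresponding regions together, and conjectured that this leads to the best machines.

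We carry out this plan accurately enough to find the second term of the optimal redundancy among all machines. A region that uses the fraction $a/n$ needs a definite number of states per unit of probability. Theorem 1 shows that taking the cheapest fraction at every point gives the right count up to $O(1/R)$, out of a total of order $R^{-5/4}$. This includes the entire cost of sewing. Theorem 2 evaluates the count.

## II. Definitions and previous work

### A. Definitions

Logarithms are natural, $h$ is the binary entropy, and $D$ is the binary divergence. A machine has an initial state, a transition for each state and bit, and a probability $p_s\in(0,1)$ that state $s$ assigns to the bit 1. If $\mathcal L(x_1^T)$ is its total log-loss, its redundancy is
$$\limsup_{T\to\infty}\ \max_{x_1^T}\Big[\tfrac1T\mathcal L(x_1^T)-h\Big(\tfrac1T\sum_t x_t\Big)\Big].$$
Let $K^*(R)$ be the least number of states giving redundancy at most $R$. Let $R^*(K)$ be the infimum of the redundancy with $K$ states.

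The letters $C,c$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

### B. Known results: finite state predictors

Rajwan and Feder [2] related the redundancy to the circles of the machine. Meron and Feder [3] used threshold sequences to prove $R^*(K)=\Omega(K^{-4/5})$, and constructed machines achieving $O(K^{-2/3})$. These are the best published orders known to us.

Theorem 4 of [1] says, in effect, that every probability must lie within divergence $R$ of the frequency of some circle. The sequel [4] refines the lower bound and compares it numerically with a construction. Our lower bound starts from the threshold argument of these papers. For real-valued data and square loss, the optimal order is $K^{-2/3}$ [5].

### C. Known results: small denominators

Chen and Haynes [6] found the leading term of the mean least denominator in a short interval. Artiles [7] and Marklof [8] treat such questions on the space of lattices, and we use their formulation. The passage from mixing to equidistribution in Section IV is Margulis's thickening argument.

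## III. Designing predictors with nearly the fewest states

*Definition 1:* The *density of states* and its integral are
$$\rho(p)=\min_{\substack{0\le a\le n\\ D(a/n\|p)<R}}\ \frac{n}{2\,(R-D(a/n\|p))},\qquad I(R)=\int_0^1\rho(p)\,dp.\tag{1}$$

*Theorem 1:* For all $0<R\le1$,
$$|K^*(R)-I(R)|\le C/R .$$

Both quantities are monotone in $R$, so we may assume that $R$ is small. We first study $\rho$, then prove the lower bound, and then build the machine.

### A. The density of states

Put $v=p(1-p)$ and $\delta=\sqrt{2Rv}$. Divide $[R/8,1-R/8]$ into *blocks* of length $\asymp\delta$, on each of which $v$ changes by at most a factor of two. Since
$$\frac{(r-p)^2}{2(v+|r-p|)}\le D(r\|p)\le\frac{(r-p)^2}{v},$$
the condition $D(r\|p)<R$ forces $|r-p|\le C\delta$ in this range. A block is *inner* if $v\ge C_0R$ on it, where $C_0$ is a large constant. The remaining $O(1)$ blocks are *outer*.

Fix a point $p$ in each block. Let $w$ be a shortest nonzero integer vector for the norm $\|(n,a)\|=\max(|n|,|a-np|/\delta)$, and let $\ell=\|w\|$. We call the fraction represented by $w$ *exceptional*. Attach to the block the numbers
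$$M=\frac1{\ell\delta},\qquad \eta=(MR)^{1/3}+(R/v)^{1/4},\qquad L=\ln\big(2+\min(M^2\delta,Mv)\big).$$
Each changes by a bounded factor between adjacent blocks.

Minkowski's theorems give $1\le\ell\le\delta^{-1/2}$ and a covering radius $O(M)$. So every point of the block is within $\delta/10$ of a *default fraction*, meaning one with denominator at most $CM$. It follows that $\rho\le CM/R$ on the block. In particular, the part of $I(R)$ outside the inner blocks is $O(1/R)$.

A vector independent of $w$ has norm at least $M/2$, since its determinant with $w$ is a nonzero integer. We also record that
$$MR\le\eta^3,\qquad R/\delta\le C\eta^2,\qquad\eta\le C.\tag{2}$$

*Lemma 1:* On an inner block, let $r(p)$ be a minimizing fraction in (1), and let $g(p)=R-D(r(p)\|p)$.

(a) $r(p)$ is nondecreasing and has denominator at most $CM$.

(b) $g\ge cRe^{-L}$. Moreover, $g\ge cR$ unless $r(p)$ is exceptional.

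(c) The total variation of $\rho$ is at most $CM/R$, and that of $\ln g$ is at most $CL$.

(d) Let $\epsilon$ be small. Perturb $D/R$ in (1) by at most $\epsilon$, and the numerators by a factor within $1\pm\epsilon$. Then the integral of $\rho$ over the block changes by at most $C\epsilon\delta M/R$.

*Proof:* The candidate $r$ in (1) has logarithmic derivative $(p-r)/(v(R-D(r\|p)))$ in $p$. This is strictly decreasing in $r$, so the minimizer can switch only to a larger fraction. Together with $\rho\le CM/R$, this gives (a).

The same bound gives $g\ge cRn/M$, where $n$ is the denominator. The vector $(n,a)$ has norm $\asymp n$, so $n\ge c\ell$, and $n\ge cM$ unless the fraction is exceptional. Also $n\ge c/v$, because $0<a<n$. This proves (b).

Both partial derivatives of $D$ are $O(R/\delta)$ here. By (a), the variation of $g$ is therefore $O(R)$. At non-exceptional points, $g\asymp R$ and $|\rho'|\le C\rho/\delta$. The exceptional fraction is used on a single interval, on which $g$ and $\rho$ are unimodal. Since $\rho$ is continuous, (c) follows.

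For (d), truncate every candidate at $CM/R$, which affects neither minimum. A truncated non-exceptional candidate is a $CM/R$-Lipschitz function of $D/R$.

The truncated exceptional candidate is $\Phi(D/R)$, with $\Phi$ nondecreasing, bounded by $CM/R$, and $CM/R$-Lipschitz below $1/2$. Where $D\ge R/4$ we have $|\partial_pD|\ge cR/\delta$. Hence $\Phi(D/R+\epsilon)-\Phi(D/R-\epsilon)$ has integral at most $C\epsilon\delta M/R$. ∎

*Lemma 2:* $\sum_{\text{blocks}}\delta M\eta L\le C$.

*Proof:* By symmetry, take $p\le1/2$. Consider a dyadic range $p\asymp P$.

If $P\le R^{1/3}$, considering $a=0$ and $a\ne0$ separately gives $\ell\ge cp/\delta$. So $M\le C/P$ and $L\le C$, and the range contributes $O((R/P)^{1/4})$.

Now let $P>R^{1/3}$, and let $t$ exceed a large constant. If $M\ge t\delta^{-1/2}$, then throughout the block
$$|a-np|\le C\delta^{1/2}/t\quad\text{for some }1\le n\le C\delta^{-1/2}/t,\ a\ge1.$$
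For each $n$ there are $O(nP)$ possible values of $a$. Such blocks therefore have total length $O(P/t^2)$.

Consequently $\sum\delta M^\alpha L\le CP(RP)^{-\alpha/4}$ over the range, for $\alpha=1$ and $\alpha=4/3$. The range contributes $O(P^{1/2})$. Both bounds are summable over dyadic $P\ge cR$. ∎

### B. A lower bound for all machines

*Lemma 3:* Let $\rho^-(p)=\min_{|q-p|\le8R}\rho(q)$. Then
$$K^*(R)\ge\int_{10R}^{1-10R}\rho^-(p)\,dp .$$

*Proof:* Take a machine with redundancy at most $R$ and $K$ reachable states, ordered so that $p_1\le\dots\le p_K$. Fix $0\le i\le K$. Feed it 1 in states $1,\dots,i$ and 0 in the others.

The machine enters a circle of distinct states, with $a$ ones and $b$ zeros. Put $n=a+b$ and $r=a/n$. The loss on the circle is at most $n(h(r)+R)$. It is at least the loss obtained by coding the ones in states $i-a+1,\dots,i$ and the zeros in states $i+1,\dots,i+b$. The tangent inequality for the logarithm gives, for every $\theta\in(0,1)$,
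$$\frac1\theta\sum_{j=i-a+1}^{i}(\theta-p_j)+\frac1{1-\theta}\sum_{j=i+1}^{i+b}(p_j-\theta)\le n\,(R-D(r\|\theta)).\tag{3}$$

Suppose the lemma fails. Then there is a $C^1$ map $\pi:[\frac12,K+\frac12]\to[10R,1-10R]$ with $\pi'>1/\rho^-(\pi)$. Choose $i$ to minimize $\sum_{j\le i}(p_j-\pi(j))$, and put $\theta=\pi(i+\frac12)$.

By minimality, (3) remains true with $\pi(j)$ in place of $p_j$. Its left side is then positive, so $D(r\|\theta)<R$. As $10R\le\theta\le1-10R$, this implies $r\ge\theta/2$ and $1-r\ge(1-\theta)/2$.

For some $\sigma>1/\rho(\theta)$ we have $|\pi(j)-\theta|\ge\min(\sigma|j-i-\frac12|,8R)$. The left side of (3) is thus at least
$$\frac{a\min(\sigma a,8R)}{2\theta}+\frac{b\min(\sigma b,8R)}{2(1-\theta)} .$$
If either minimum equals $8R$, this is at least $2nR$, which is impossible. Otherwise it is at least $\sigma n^2/2$, by Cauchy–Schwarz. Then $\sigma\le2(R-D(r\|\theta))/n\le1/\rho(\theta)$, a contradiction. ∎

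By Lemma 1(c), replacing $\rho^-$ by $\rho$ costs at most $C/R+C\sum_{\text{blocks}}M$. By (2) and Lemma 2, this is $O(1/R)$. This proves $K^*(R)\ge I(R)-C/R$.

### C. A machine that attains the bound

The machine counts input bits and occasionally forgets $n$ of them, of which $a$ are ones. All regions share one array of counts, so the boundaries between them need no separate states.

**The fractions.** Cut each block into equal *cells* of length $\omega\asymp c_0\eta\delta$, where $c_0$ is a small constant. In cell $i$ of an inner block, let $q_i$ minimize $\rho$. Put $a_i/n_i=r(q_i)$, and let $g_i$ be the minimum of $R-D(a_i/n_i\|\cdot)$ on the cell.

If $g_i<g(q_i)/2$, or if the block is outer, use a default fraction and $g_i=R/2$ instead. In the first and last cells use $0/1$ and $1/1$, again with $g_i=R/2$. In every cell,
$$D(a_i/n_i\|p)+g_i\le R,\qquad n_i\le CM,\qquad n_i/g_i\le CM/R .$$

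Over an inner block,
$$\sum_i\frac{n_i\omega}{2g_i}\le\int_{\text{block}}\rho+\frac{C\omega LM}{R},\qquad\sum_i\Big|\ln\frac{g_{i+1}}{g_i}\Big|\le CL.\tag{4}$$
To see this, note that a replacement occurs only when $r(q_i)$ is exceptional and $g(q_i)\le CR\omega/\delta$. The function $R-D(r\|\cdot)$ is concave, with maximum $R$ at distance $O(\delta)$. So only $O(1)$ cells are replaced.

Among the other cells, each non-exceptional one has $\ln(g(q_i)/g_i)\le C\omega/\delta$. Over the exceptional ones, these logarithms sum to $O(L)$ by unimodality. Now (4) follows from Lemma 1(b),(c).

**The potential.** Use the coordinate $\lambda=\ln\frac p{1-p}$, restricted to the interval $[\lambda_-,\lambda_+]$ covered by the blocks. Let $Z(\lambda)=\ln(1+e^\lambda)$, so that $Z'=p$ and $Z''=v$. Let $\Gamma$ be a large constant. Until the final count, $C$ and $c$ do not depend on $\Gamma$.

Define a continuous function $\gamma(\lambda)$ as follows. At the $\lambda$-midpoint of cell $i$ it equals $\gamma_i=g_i/(1+\Gamma\eta)$. At a boundary between cells it equals the smaller of the two values $\gamma_i$. On each half cell it is a parabola with vertex at the midpoint, and it is constant on the two extreme half cells.

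All corners of $\gamma$ are convex. Hence
$$0<\gamma\le R,\qquad|\gamma'|\le C\delta/\eta,\qquad\gamma''\ge-Cv/\eta^2,\tag{5}$$
the last in the sense of distributions. Choose $B$ with $B''=(1+\Gamma^2\eta)\,v/(2\gamma)$. For integer pairs $N=(j,u)$ with $j\ge0$, put
$$V_N(\lambda)=u\lambda-jZ(\lambda)-j\gamma(\lambda)-B(\lambda),\qquad Q(N)=\max_\lambda e^{V_N(\lambda)} .$$
Let $\lambda(N)$ be the least maximizer. The *cell of $N$* is the cell containing it.

**The machine.** The states are pairs $N=(j,u)$ with $j<n_i$, where $i$ is the cell of $N$. The initial state has $j=0$ and an interior maximizer. In state $N$ the machine operates as follows.

1. It gives the bit $x$ a probability proportional to $Q(j+1,u+x)$.
2. On reading $x$, it moves to $(j+1,u+x)$.
3. While the current pair lies in a cell $i$ with $j\ge n_i$, it subtracts $(n_i,a_i)$.

*Lemma 4:* Let $\lambda_0=\lambda(N)$, and evaluate $v,\gamma,\delta,\eta,M$ there. Let $U=\{\lambda\in[\lambda_-,\lambda_+]:|\lambda-\lambda_0|\le c\delta/v\}$. Suppose that $N$ and $N'$ have first coordinates $O(M)$, and that $G=V_{N'}-V_N$ satisfies
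$$G(\lambda)-G(\lambda_0)\le\beta|\lambda-\lambda_0|\ \text{ on }U,\qquad\text{where }\beta\le C\eta^2\delta/R .$$
Put $m=(1+\Gamma\eta)v/(2\gamma)$. If $\Gamma$ is large, then
$$\ln\frac{Q(N')}{Q(N)}\le G(\lambda_0)+\frac{\beta^2}{2m},\qquad|\lambda(N')-\lambda_0|\le\frac{2\beta}m .$$

*Proof:* By (2) and (5), $j\gamma''\ge-C\eta v/R$ on $U$. So both $-V_N''$ and $-V_{N'}''$ are at least $(1+c\Gamma^2\eta)v/(2\gamma)$ there, with $v/\gamma$ taken at the running point.

For $|s|\le2\beta/m$, (5) shows that $v$ and $\gamma$ at $\lambda_0+s$ are within a factor $1+O(\eta/(1+\Gamma\eta))$ of their values at $\lambda_0$. Hence $-V_N''\ge m$ on this interval, and
$$V_{N'}(\lambda_0+s)-V_{N'}(\lambda_0)\le\beta|s|-ms^2/2 .$$
By strict concavity, the left side is negative on the rest of $U$.

At $|s|=c\delta/v$ the left side is at most $C\eta^2-c\Gamma\eta$. This is less than $-j'R$, where $j'=O(M)$ is the first coordinate of $N'$. The function $V_{N'}+j'\gamma$ is concave everywhere, and exceeds $V_{N'}$ by at most $j'R$. So there is no maximizer outside $U$. ∎

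**The redundancy.** For a move in step 2, Lemma 4 applies with $\beta_x=|x-p|+C\delta/\eta$, where $p=Z'(\lambda_0)$. From the definition of $\eta$,
$$p\beta_1^2+(1-p)\beta_0^2\le v(1+C\eta),\qquad\beta_x^2/m\le C\eta .$$
Therefore, for large $\Gamma$,
$$\frac{Q(j+1,u)+Q(j+1,u+1)}{Q(j,u)}\le e^{-\gamma}\Big(1+\gamma\,\frac{1+C\eta}{1+\Gamma\eta}\Big)\le1 .$$
So the loss on a bit is at most the decrease of $\ln Q$ in step 2.

For a subtraction of $(n,a)=(n_i,a_i)$, take $\beta=Cn\delta/\eta$. Then $\beta^2/(2m)\le Cn\eta\gamma$, and $\ln Q$ increases by at most
$$n\big[h(a/n)+D(a/n\|p)+(1+C\eta)\gamma\big]\le n\big[h(a/n)+R\big].\tag{6}$$

Lemma 4 remains applicable throughout step 3. Indeed, the values of $\beta$ used for one input bit sum to $O(\eta^2\delta/R)$. So $p$ moves by $O(\delta/\Gamma)$ in total, and stays in the same block or an adjacent one.

We show next that only finitely many states are reachable. The subtracted vectors therefore sum to $(T,\sum_tx_t)$, up to a bounded vector. Telescoping $\ln Q$, and using (6) and the concavity of $h$, shows that the redundancy is at most $R$.

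**The number of states.** A state with an interior maximizer $\lambda$ satisfies $u\in B'(\lambda)+j(p+\partial\gamma(\lambda))$. For a given cell and a given $j<n_i$, the number of possible $u$ is thus at most
$$1+\frac{CM\delta}\eta+\int_{\text{cell}}B''d\lambda\le(1+C\eta)\int_{\text{cell}}\frac{dp}{2\gamma},$$
where we used (2). Since $\int_0^1(1-\xi t^2)^{-1}dt\le1+\ln\frac1{1-\xi}$, the cell has at most
$$(1+C\eta)\frac{n_i\omega}{2g_i}\Big(1+\Big|\ln\frac{\gamma_i}{\gamma_{i-1}}\Big|+\Big|\ln\frac{\gamma_i}{\gamma_{i+1}}\Big|\Big)$$
such states. By (4), an inner block contributes at most $\int_{\text{block}}\rho+C\delta M\eta L/R$. An outer block contributes $O(1/R)$.

States with maximizer $\lambda_-$ have $j=0$ and $u\le B'(\lambda_-)$. The coordinate $u$ decreases only in subtractions made outside the first cell. There $u\ge B'(\lambda_-)-C/R$ and $a_i\le C/R$. So only $O(1/R)$ such states are reachable. The same argument, applied to $u-j$, handles $\lambda_+$.

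Lemma 2 now gives $K^*(R)\le I(R)+C/R$, which completes the proof of Theorem 1. ∎

## IV. The optimal redundancy

Let $\mathcal X$ be the space of planar lattices of covolume one, with its invariant probability measure. Define
$$f(\Lambda)=\min_{\substack{(\xi,\zeta)\in\Lambda\\ |\zeta|<\xi}}\frac{\xi}{1-(\zeta/\xi)^2},\qquad\kappa=\int_{\mathcal X}f,\qquad A=2^{-5/4}\kappa\int_0^1\frac{dp}{(p(1-p))^{1/4}} .$$

*Theorem 2:* As $R\to0$,
$$I(R)=AR^{-5/4}+\Big(\frac13+o(1)\Big)\frac{\ln(1/R)}R .$$

*Corollary 1:* The same expansion holds for $K^*(R)$. As $K\to\infty$,
$$R^*(K)=\Big(\frac AK\Big)^{4/5}+\Big(\frac{16}{75}+o(1)\Big)\frac{\ln K}K .$$

*Proof:* Combine Theorems 1 and 2 and invert. The correction to $(A/K)^{4/5}$ is asymptotic to $\frac45\cdot\frac13\cdot\ln(1/R)/K$, and $\ln(1/R)\sim\frac45\ln K$. ∎

The rest of this section proves Theorem 2.

### A. Reduction to lattices

Define the lattices and linear maps
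$$\Lambda(x,y)=\{(b\sqrt y,\,(k-bx)/\sqrt y):b,k\in\mathbb Z\},$$
$$(\xi,\zeta)u_t=(\xi,\zeta-t\xi),\qquad(\xi,\zeta)a_y=(\xi\sqrt y,\zeta/\sqrt y).$$
Fix a smooth even probability density $\chi$ supported in $[-1,1]$. Put
$$\tilde f(\Lambda)=\int f(\Lambda u_t)\chi(t)\,dt,\qquad F(x,y)=y^{-1/2}\tilde f(\Lambda(x,y)).$$
Let $\psi$ be a smooth function of $x=1/p$. Require that it vanish for $p\ge2/3$, and that its values at $p$ and $1-p$ add up to one. We claim that
$$R\,I(R)=\int_1^{1/R}\psi(x)F(x,y(x))\,\frac{dx}x+O(1),\qquad y(x)=\frac\delta{p^2}=x\sqrt{2R(x-1)} .\tag{7}$$

For a candidate $a/n$ on an inner block, put $s=(n/a-x)/y$ and $\epsilon=\sqrt{R/v}$. Then $n=ax(1+O(\epsilon))$ and $D/R=s^2+O(\epsilon)$. Up to a perturbation covered by Lemma 1(d), $2R\rho$ is therefore $x\,y^{-1/2}f(\Lambda(x,y))$.

Next, $\Lambda(x,y)u_t=\Lambda(x+ty,y)$. The substitution $x\mapsto x+ty(x)$ changes $y$, the weight and the Jacobian by further perturbations of size $O(\epsilon)$. The total error is $O(\sum\epsilon\delta M)=O(1)$ by Lemma 2. The outer blocks contribute $O(1)$ to both sides. The symmetry $p\leftrightarrow1-p$ now gives (7).

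### B. Regularity

From now on, $w$ denotes a Euclidean shortest vector of $\Lambda$. Derivatives on $\mathcal X$ are taken along one-parameter subgroups of $SL_2(\mathbb R)$.

*Lemma 5:* The function $\tilde f$ has locally Lipschitz first derivatives, and its derivatives of order at most two are $O(1/|w|)$. Moreover, $\tilde f=\Psi(w)+O(1)$. Here $\Psi$ is smooth away from the origin, even, and homogeneous of degree $-1$, with $\Psi(0,1)=1$.

*Proof:* Move $\Lambda$ along a one-parameter subgroup with parameter $\tau$. A primitive vector with first coordinate $\xi>0$ and slope $\sigma$ gives the branch $N=\xi/(1-s^2)$ of the integrand, where $s=\sigma-t$. The derivatives $\partial_\tau\sigma$ and $\partial_\tau\ln\xi$ are polynomials in $\sigma$ with bounded coefficients.

As in Lemma 1, the minimum is $O(1/|w|)$, and the minimizing slope is nondecreasing in $t$. Every minimizer other than $\pm w$ has $1-s^2\ge c$. If $w$ has slope at most 3 in absolute value, shift the variable $t$ so that its $s$ does not depend on $\tau$. This only makes $\chi$ depend smoothly on $\tau$. If the slope is larger, $w$ is never a minimizer.

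On every minimizing branch we now have $|\partial_\tau N|+|\partial_\tau^2N|\le CN$. At a switch between slopes $\sigma<\sigma'$, the jump of $\partial_t\ln N$ has size at least $2(\sigma'-\sigma)$. The jump of $\partial_\tau\ln N$ has size at most $C(\sigma'-\sigma)$.

The first derivative of the integral is continuous and piecewise smooth. A switch contributes to the second derivative at most
$$C\,\frac{(\text{jump of }\partial_\tau N)^2}{|\text{jump of }\partial_tN|}\le C\,\frac{\sigma'-\sigma}{|w|} .$$
These terms sum to $O(1/|w|)$. Polarization gives the mixed derivatives.

For the last assertion, let $w=(\xi,\zeta)$ be short. Put $\Psi_0(w)=0$ if $|\zeta|<|\xi|$, and otherwise
$$\Psi_0(w)=\Big(\max_{|s|\le1}(1-s^2)|\zeta-s\xi|\Big)^{-1}.$$
When $|\zeta|\ge|\xi|$, this is the minimum of the expression defining $f$ on the lines $\det(w,\cdot)=\pm1$. Lattice points on these lines have spacing $|w|$, so $f=\Psi_0(w)+O(|w|)$.

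When $|\zeta|<|\xi|$, we have $f\le\min(|w|/(1-\zeta^2/\xi^2),C/|w|)$. This bound contributes $O(|w|\ln(1/|w|))$ to the integral over $t$.

Take $\Psi(w)=\int\Psi_0(wu_t)\chi(t)\,dt$. For $\xi\ne0$ it is smooth, being a convolution in the slope. Near $\xi=0$ it is smooth because the maximum defining $\Psi_0$ is unique and nondegenerate. ∎

Let $\chi_*$ be a smooth cutoff that equals 1 near zero and vanishes beyond $1/2$. Write
$$\Theta(w)=\Psi(w)\chi_*(|w|),\qquad E(\Lambda)=\Theta(w),\qquad\tilde f=E+\Big(\kappa-\int E\Big)+f_0.\tag{8}$$
Then $f_0$ is bounded and has mean zero. Its second derivatives are $O(1/|w|)$, so its first derivatives are $O(|w|^{-1/2})$.

Let $\|\cdot\|_s$ be the norm of the $L^2$ Sobolev space $H^s(\mathcal X)$. The set $|w|\asymp2^{-k}$ has measure $O(4^{-k})$. A smooth piece of $f_0$ supported there has $\|\cdot\|_0=O(2^{-k})$ and $\|\cdot\|_2=O(1)$. Interpolating and summing gives $f_0\in H^{1.9}$.

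Finally, write $\psi=\sum_X\psi_X+\psi_\infty$, using a smooth dyadic partition with $X\le cR^{-1/3}$. On the support of $\psi_X$ we have $x\asymp X$, $y\le1$ and $y\asymp Y:=\sqrt R\,X^{3/2}$. On the support of $\psi_\infty$ we have $y\ge c$.

### C. The mean-zero part

We use two standard consequences of the spectral decomposition of $L^2(\mathcal X)$ [9], [10].

*Fact 1:* If $\phi_1$ has mean zero and $0<Y\le1$, then
$$\Big|\int\phi_1(\Lambda a_Y)\phi_2(\Lambda)\,d\Lambda\Big|\le C\sqrt Y\ln(2/Y)\,\|\phi_1\|_{0.6}\|\phi_2\|_{0.6}.$$
For fixed $\phi_1,\phi_2\in H^{0.6}$, the left side is $o(\sqrt Y\ln(1/Y))$ as $Y\to0$.

The mean-zero representation is tempered, so [11] gives this bound for rotation eigenfunctions, with $L^2$ norms. Summing over rotation types takes any number of derivatives above $1/2$. The logarithm is needed only for the spherical representation of Laplace eigenvalue $1/4$ [12], which has zero spectral measure. Dominated convergence gives the second statement.

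*Fact 2:* If $\phi$ is continuous with mean zero, and $\bar\phi(y)=\int_0^1\phi(\Lambda(x,y))\,dx$, then
$$\int_0^1|\bar\phi(y)|^2y^{-2}dy\le C\|\phi\|_1^2 .$$

For each rotation type this holds with the $L^2$ norm, by duality from the inner product formula for incomplete Eisenstein series. The scattering coefficient has modulus one on the critical line, and the only residual spectrum is the constants. One then sums over types.

*Lemma 6:*
$$\sum_X\int\psi_X\,y^{-1/2}f_0(\Lambda(x,y(x)))\,\frac{dx}x=o(\ln(1/R)).$$

*Proof:* With $\bar f_0(y(x))$ in place of $f_0$, the sum is $O(\sqrt{\ln(1/R)})$, by Fact 2 and Cauchy–Schwarz. It remains to bound the difference.

Put $\tau=\ln(y(x)/Y)$. Push the measure $\psi_Xe^{-\tau/2}dx/x$ forward to the coordinates $(x\bmod1,\tau)$, and subtract its average over translations of $x$. The resulting signed measure $\nu_X$ does not depend on $R$. Its mass and support are bounded uniformly in $X$. The difference for this $X$ is
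$$Y^{-1/2}\int f_0(\Lambda(x,1)a_{e^\tau}a_Y)\,d\nu_X.\tag{9}$$

Let $(\xi,\zeta)n_z=(\xi+z\zeta,\zeta)$. Insert $n_z$ after $\Lambda(x,1)$, and average with respect to $\chi(z)dz$. Since $n_za_y=a_yn_{zy}$, this moves the argument of $f_0$ by $O(Y)$. These lattices have $|w|\ge c\sqrt Y$, so (9) changes by $O(Y^{1/4})$. These changes have a bounded sum.

The variables $(x,z,\tau)$ are local coordinates of bounded multiplicity on a fixed compact part of $\mathcal X$. We regard the averaged $\nu_X$ as a measure on that part.

Let $\chi_j(\tau)=2^j\chi(2^j\tau)$ for $j\ge0$, and let $\chi_{-1}=0$. Write $*$ for convolution along $a_{e^\tau}$. Then, locally uniformly,
$$f_0=\sum_{j\ge0}f_0*(\chi_j-\chi_{j-1})*(\chi_j+\chi_{j-1}).$$
Since $\chi$ is even, convolution with $\chi_j-\chi_{j-1}$ maps $H^{s+2}$ to $H^s$ with norm $O(4^{-j})$. It is also bounded on $H^s$. By interpolation,
$$\|f_0*(\chi_j-\chi_{j-1})\|_{0.6}\le C2^{-1.3j}.$$

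Now consider $\nu_X*\chi_j$ at fixed $z$ and $\tau$. Its zeroth Fourier coefficient in $x$ vanishes. Its $k$-th coefficient is the Fourier transform of a bump of mass $O(1)$ and width $\asymp X2^{-j}$, so it is $O(\min(1,2^j/(X|k|)))$.

The $L^2$ norm of $\nu_X*\chi_j$ is thus $O((2^j/X)^{1/2})$. The same argument bounds its first derivatives, with an extra factor $2^j$. Hence
$$\|\nu_X*\chi_j\|_{0.6}\le CX^{-1/2}2^{1.1j}.$$

Move the factor $\chi_j+\chi_{j-1}$ onto $\nu_X$ and apply Fact 1. The term $(X,j)$ of (9) is at most $CX^{-1/2}2^{-0.2j}\ln(1/R)$. For fixed $(X,j)$ it is $o(\ln(1/R))$. Dominated convergence completes the proof. ∎

### D. The contribution of short vectors

*Lemma 7:*
$$\sum_X\int\psi_X\,y^{-1/2}E(\Lambda(x,y(x)))\frac{dx}x=\sum_X\int\psi_X\Big(y^{-1/2}\int_{\mathcal X}E-1\Big)\frac{dx}x+o(\ln(1/R)).$$

*Proof:* For $y\le1$, $E(\Lambda(x,y))$ is the sum of $\Theta(b\sqrt y,(k-bx)/\sqrt y)$ over reduced fractions $k/b$.

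In the term $k/b$, freeze $y(x)$ and $\psi_X(x)/x$ at $x=k/b$. This changes the integral by $O(\sqrt Y/(bX)^2)$. There are $O(bX)$ fractions for each $b\le CY^{-1/2}$, so the total error over all $X$ is $O(1)$. We are left with
$$\sum_{k/b}\frac1b\Big[\frac{\psi_X(x)}x\,\vartheta\big(b\sqrt{y(x)}\big)\Big]_{x=k/b},\qquad\vartheta(\xi)=\int\Theta(\xi,\zeta)\,d\zeta.\tag{10}$$

By homogeneity, $\xi\vartheta'(\xi)=\int\Psi(w)|w|\chi_*'(|w|)\,d\zeta$. This is smooth on $[0,\infty)$ and equals $-2$ at zero. Therefore
$$\vartheta(\xi)=\int_0^1\ln^+(z/\xi)\,q(z)\,dz,\qquad\text{with $q$ smooth and }\int_0^1q=2.\tag{11}$$

Apply Poisson summation to the numerators in (10). The frequency $l$ carries the Ramanujan sum $\sum_{d\mid(b,l)}d\,\mu(b/d)$. For $l\ne0$, summing over $b$ produces
$$\sum_{d\mid l}S(d\sqrt y),\qquad S(\xi)=\sum_{e\ge1}\frac{\mu(e)}e\,\vartheta(e\xi).$$
The classical sums $\sum_{e\le u}\mu(e)/e$ and $\sum_{e\le u}\mu(e)\ln(u/e)/e$ are bounded [13]. By (11) and partial summation, $S$ and its first two derivatives in $\ln\xi$ are bounded.

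Two integrations by parts in $x$ now bound frequency $l$ by $C(lX)^{-2}$ times the number of divisors of $l$. The nonzero frequencies therefore contribute $O(1)$ in total.

The zero frequency gives $\sum_b\varphi(b)\vartheta(b\sqrt y)/b$, where $\varphi$ is Euler's function. As $u\to\infty$,
$$\sum_{b\le u}\frac{\varphi(b)}b\ln\frac ub=\frac1{2\pi i}\int_{\Re s=2}\frac{\zeta(s)}{\zeta(s+1)}\,\frac{u^s}{s^2}\,ds=\frac{6u}{\pi^2}-\frac12+o(1),$$
where $\zeta$ here is the Riemann zeta function. To see this, move the contour to the imaginary axis, indented to the left at zero. The standard bounds [13] make the integrand $O(|s|^{-5/4})$ there. The two residues give the main terms, and the Riemann–Lebesgue lemma handles the rest.

By (11), the zero frequency is thus
$$\frac6{\pi^2}\,y^{-1/2}\int_0^\infty\vartheta\;-\;1\;+\;e(y),$$
where $e$ is bounded and tends to zero with $y$. Siegel's mean value formula [14] identifies the coefficient of $y^{-1/2}$ as $\int_{\mathcal X}E$. The term $e$ contributes $o(\ln(1/R))$. ∎

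*Proof of Theorem 2:* On the support of $\psi_\infty$ we have $F=1+O(y^{-2})$. This part of (7) is therefore $\frac23\ln(1/R)+O(1)$.

By (8) and Lemmas 6 and 7, the remaining part is
$$\sum_X\int\psi_X(\kappa y^{-1/2}-1)\frac{dx}x+o(\ln(1/R))=\frac\kappa2\int_0^1\delta^{-1/2}dp-\Big(\frac13+o(1)\Big)\ln\frac1R .$$
Adding the two parts gives $R\,I(R)=AR^{-1/4}+(\frac13+o(1))\ln(1/R)$. ∎

## V. Further research

The constant in Theorem 1 has not been optimized. We make no numerical comparison with the 300-state machine of [1], and the exact value of $R^*(K)$ for a given $K$ remains open.

Theorem 1 leaves an uncertainty of only $O(1/K)$ in $R^*(K)$. Replacing the $o(\ln K/K)$ of Corollary 1 by $O(1/K)$ is therefore purely a question about the integral (1). We expect the term of order $1/K$ to oscillate with $\ln K$, at frequencies given by the spectrum of the modular surface, but we have not proved this.
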